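# Collinear gain and loss: localization despite infinitely many resonances in one-dimensional power-law random banded matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In one-dimensional power-law random banded matrices, with hopping $\sim|x-y|^{-\alpha}$, a complex random potential has been predicted to localize states at $\alpha<1$, because levels that fill an area have few resonances. We show that the potential need not fill an area. We take Hermitian complex Gaussian hopping with $1/2<\alpha<1$ and a potential uniform on the segment $e^{i\phi}[-W,W]$, so that the number of resonances diverges as in the Hermitian model. We prove that, at large $W$, typical eigenstates are nevertheless algebraically localized. This holds for every $\alpha>1/2$ if $0<\phi<\pi/2$, and for $\alpha>2/3$ in the case of pure gain and loss, $\phi=\pi/2$. As $W\to\infty$, these states shrink to single sites. The exponent $2/3$ is sharp for this shrinking: below it, a state with finite amplitude at a typical site has finite weight at distances at least of order $W^{1/(1-\alpha)}$. Whether those states are extended is left open.

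*Introduction* – Random matrices with decaying off-diagonal elements turn Anderson localization into a problem of counting resonances. In the Hermitian power-law random banded matrix (PLRBM) in $d$ dimensions, the count diverges for $\alpha\le d$, and this locates the transition [1,2]. Rigorous work includes strong-disorder localization for summable hopping [3,4] and lower bounds on localization lengths at large bandwidth [5].

Non-Hermiticity changes the count. De Tomasi and Khaymovich [6] observed that a potential distributed over a square in the complex plane has finitely many resonances as soon as $\alpha>d/2$. They also singled out "bad" resonances, in which levels attract. Using heuristics and numerics, they placed the transition where a state has about $0.045$ of them. The planar distribution is central to this picture. In the related Rosenzweig–Porter model, they found that a purely imaginary potential leaves the Hermitian phase diagram unchanged [7]; see Ref. [8] for rigorous work on that family of models.

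Here we ask how far localization by non-Hermiticity extends when the potential lies on a line. The resonance count then diverges for all $\alpha<1$, and near the imaginary direction so does the count of bad resonances. We prove, in $d=1$ and for Gaussian hopping, that neither divergence prevents localization at strong disorder. A tilted line reaches the whole range $\alpha>1/2$ in which the hopping is square summable. For pure gain and loss a new exponent, $2/3$, appears. We prove a matching lower bound on the extent of the states below it.

*Model & Methods* – On the sites $1,\dots,N$, let

$$H_{xy}=e^{i\phi}V_x\delta_{xy}+j_{xy},\qquad V_x=Wv_x. \tag{1}$$

The $v_x$ are uniform on $[-1,1]$. The hopping obeys $j_{xx}=0$ and $j_{yx}=\bar j_{xy}$. For $x<y$ it is a circular complex Gaussian with

$$\mathbb E|j_{xy}|^2=\sigma_{xy}^2=\sigma(|x-y|)^2,\qquad \sigma(r)=(r^2+b^2)^{-\alpha/2}.$$

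All these variables are independent. The parameters $b\ge0$, $\alpha\in(1/2,1)$ and $\phi\in[0,\pi/2]$ are fixed. Compared with Ref. [6], the square is replaced by a segment and the box-distributed hopping by a Gaussian one.

The eigenvalues $\lambda_n$ are almost surely simple, since the discriminant is a nonzero polynomial. Let $\psi_n$ be the normalized right eigenvectors. Because $H^T$ has the law of $H$, all statements hold for left eigenvectors too. We use two probes,

$$\xi_n=\min_x\sum_y(1+|y-x|)^\beta|\psi_n(y)|^s,\qquad \mathcal P=\frac1N\sum_x\mathbb E\max_n|\psi_n(x)|^2 .$$

The first measures the tails of a state. The second is close to one when the eigenbasis is close to the site basis.

With the definitions of Ref. [6], a pair is resonant if $|j_{xy}|>|V_x-V_y|$, and the resonance is bad if

$$1<\frac{|j_{xy}|^2}{(V_x-V_y)^2}<-2\cos2\phi .$$

The mean numbers per site are therefore $N_{res}\asymp N^{1-\alpha}/W$ for all $\phi$, and $N_{bad}\asymp N^{1-\alpha}/W$ for $\phi>\pi/3$. The first resonance typically occurs at the distance

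$$R_c=W^{1/(1-\alpha)} .$$

*Collinear case* – We first give the heuristic reason why this count fails. Multiply $H$ by $\omega=e^{-i\phi}$, so that the potential is real. Perturbation theory in the short hops gives

$$\lambda_x\approx V_x+\omega^2\sum_y\frac{|j_{xy}|^2}{V_x-V_y}+\omega^3\sum_{y,w}\frac{j_{xy}j_{yw}j_{wx}}{(V_x-V_y)(V_x-V_w)} .$$

Both sums are real. For $0<\phi<\pi/2$, the first one moves the level off the line. For $\phi=\pi/2$ we have $\omega^2=-1$, and the leading displacement comes from triangles. The dressed levels thus fill a strip of width $W^{-\gamma}$, where

$$\gamma=1\quad(0<\phi<\pi/2),\qquad \gamma=2\quad(\phi=\pi/2).$$

Long hops see a planar spectrum if this width exceeds the hopping $R_c^{-\alpha}$ at the first resonance. This means $\alpha>\alpha_*=\gamma/(1+\gamma)$. Including the Hermitian case, we set

$$\alpha_*=\begin{cases}1,&\phi=0,\\ 1/2,&0<\phi<\pi/2,\\ 2/3,&\phi=\pi/2.\end{cases} \tag{2}$$

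**Theorem 1.** *Let $\alpha_*<\alpha<1$. Fix $s\in(1/\alpha,1/\alpha_*)$ and $0<\beta<\alpha s-1$.*

*(a) For every sufficiently large $W$,*

$$\lim_{L\to\infty}\ \sup_N\ \frac1N\,\mathbb E\,\#\{n:\xi_n>L\}=0 .$$

*(b) $\displaystyle\lim_{W\to\infty}\liminf_{N\to\infty}\mathcal P=1$.*

The range of $\beta$ is exactly the one allowed by an envelope $|y-x|^{-\alpha}$.

The proof uses the fractional moment method [3] on blocks, as in Ref. [9], but with an exponent $s>1$. Averaging over a collinear potential alone gives no uniform bound on such moments. The main step, Lemma 1, recovers the missing direction from the hopping inside a block, uniformly in the rest of the system. We pass to eigenvectors by a Kac–Rice argument; related formulas appear in Refs. [10,11].

The angle enters the proof of (a) only through inequality (A5). Hence (a) also holds for the vanishing tilt $\phi=W^{1-\gamma}$, whenever $1<\gamma<\alpha/(1-\alpha)$ and $1/\alpha<s<1+1/\gamma$. For $\alpha>2/3$ one can take $\gamma>2$. The gain and loss then have amplitude $W\sin\phi\to0$ and still localize.

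*Lower bound* – Below $\alpha_*$, increasing the disorder has the opposite effect.

**Theorem 2.** *Let $\phi\in\{0,\pi/2\}$ and $1/2<\alpha<\alpha_*$. For all $\theta,\delta\in(0,1)$ there is $c>0$ with the following property. For all sufficiently large $W$, all $N\ge R_c/c$ and each site $x$, with probability at least $1-\delta$, every eigenvector with $|\psi_n(x)|\ge\theta$ satisfies*

$$\sum_{|y-x|\ge cR_c}|\psi_n(y)|^2\ge c .$$

At a typical site, therefore, either no state has an appreciable amplitude, or every such state reaches a distance that diverges with $W$. In particular, $\mathcal P$ stays bounded away from one. For $\alpha\ne\alpha_*$, the two theorems show that the eigenbasis approaches the site basis, as $N\to\infty$ and then $W\to\infty$, if and only if $\alpha>\alpha_*$.

*Conclusion* – Localization by non-Hermiticity requires neither a planar potential nor a small number of bad resonances between bare levels. For collinear disorder in the one-dimensional Gaussian PLRBM, the threshold for single-site states at strong disorder is given by Eq. (2).

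We have not treated the point $\alpha=2/3$. Theorem 2 also allows localization on a length of order $R_c$ or larger, so it does not locate a transition to extended states. Higher dimensions would require a substitute for the comparison (A2), which uses the convergence of $\sum_w|w|^{-2}$.

## Appendix A: Planar averaging in a cell

In the appendices we work with the rotated matrix $H=V+\omega J$, where $J=(j_{xy})$. For a set of sites $\Lambda$, put $G=G^\Lambda=(H_\Lambda-z)^{-1}$. Constants $C,c$ never depend on $N,\Lambda,z$ or $W$.

A *cell* is a set $S\subset\Lambda$ with $K\le|S|\le2K$ and diameter at most $2K$. Constants may depend on $K$. With $T=J_{S,\Lambda\setminus S}$, the Schur formula reads

$$\begin{gathered}G_{SS}=M^{-1},\qquad M=Wv_S+\omega J_S+B,\qquad B=-z-\omega^2TG^{\Lambda\setminus S}T^*,\\ G_{\Lambda\setminus S,S}=-\omega G^{\Lambda\setminus S}T^*G_{SS}.\end{gathered} \tag{A1}$$

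In this appendix, probabilities are conditional on $H_{\Lambda\setminus S}$, and all bounds are uniform in it. We need three tools.

*Rotations.* Let $\mathbb P_0$ be the law in which every entry in column $w$ of $T$ has variance $\max_{x\in S}\sigma_{xw}^2$. Under $\mathbb P_0$, the law of $B$ is invariant under unitary conjugation. The ratios of new to old variances satisfy $1\le r_{xw}\le1+C/\operatorname{dist}(w,S)$, so

$$\mathbb E_0\Big(\frac{d\mathbb P}{d\mathbb P_0}\Big)^2=\prod_{x,w}\Big[1+\frac{(r_{xw}-1)^2}{2r_{xw}-1}\Big]\le C,\qquad\text{hence}\qquad \mathbb P(\cdot)\le C\,\mathbb P_0(\cdot)^{1/2}. \tag{A2}$$

This holds for any set $S$ of diameter at most $2K$.

*Area formula.* Let $f$ be a complex rational function of two real variables, of bounded degree. By Bézout's theorem, each value has a bounded number of nondegenerate preimages. The set where $|f|\le t$ and the Jacobian has modulus at least $a$ therefore has area at most $Ct^2/a$. In one real variable, the set where $|f|\le t$ and $|f'|\ge a$ likewise has length at most $Ct/a$.

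*The largest entry.* Let $G_{yx}$ be an entry of $M^{-1}$ of largest modulus. Put $f=1/G_{yx}$, $\psi_k=fG_{kx}$ and $\tilde\psi_k=fG_{yk}$ for $k\in S$. Then

$$M\psi=fe_x,\qquad df=\tilde\psi^{\,T}dM\,\psi,\qquad \psi_y=\tilde\psi_x=1,\qquad |\psi_k|,|\tilde\psi_k|\le1. \tag{A3}$$

Moreover, $\|G_{SS}\|\ge1/t$ implies $|f|\le Ct$. Sums over the finitely many choices of $x,y$ are absorbed in $C$.

**Lemma 1.** *Let $0<\phi\le\pi/2$. For each $\epsilon>0$ there is $K$ such that, for large $W$, all $t\le1$ and every function $Y(T)\ge0$,*

$$\mathbb E\big[Y;\ \|G_{SS}\|\ge1/t\big]\le C(\mathbb EY^2)^{1/2}\,W^{\gamma-1+2\epsilon}\,t^2 . \tag{A4}$$

*For $1<p<1+1/\gamma$ there is $\kappa>0$, independent of $\epsilon$, such that $\mathbb E\|G_{SS}\|^p\le CW^{-\kappa}$ whenever $\epsilon$ is small enough.*

*Proof. Step 1: the Jacobian.* Regard $f$ as a function of the real coordinates $v_k$, $\operatorname{Re}j_{kl}$, $\operatorname{Im}j_{kl}$ inside $S$. Let $\rho_1\ge\rho_2$ be the singular values of its differential. Let $\tau_*$ be the smaller of $1$ and $W$ times the third largest of the $|\psi_k|$. We claim that

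$$\rho_1\rho_2\ge c\,\tau_*^2\,W^{1-\gamma}. \tag{A5}$$

This is clear if $\rho_2\ge1/2$, so assume $\rho_2<1/2$. Choose $|\zeta|=1$ such that $\operatorname{Im}(\zeta\,df)$ has norm $\rho_2$. By (A3), the rank-one matrix $F_{kl}=\zeta\omega\tilde\psi_k\psi_l$ satisfies $|F_{kl}|\le1$, $|F_{xl}|=|\psi_l|$, and

$$|F_{kl}-\bar F_{lk}|\le\rho_2\quad(k\ne l),\qquad |\operatorname{Im}(\bar\omega F_{kk})|\le\rho_2/W .$$

We have $|F_{xx}|\ge1/2$. This is trivial for $x=y$, and otherwise follows from $|F_{xx}F_{yy}|=|F_{xy}F_{yx}|\ge1-\rho_2$. Consequently,

$$\rho_1\ge W/2,\qquad |G_{xx}|\ge c\|G_{SS}\|\qquad(\rho_2<1/2). \tag{A6}$$

Pick distinct $k,l\ne x$ with $|\psi_k|,|\psi_l|\ge\tau_*/W$.

If $\phi<\pi/2$, take the imaginary part of $\bar\omega^2F_{xx}F_{kk}=\bar\omega^2F_{xk}F_{kx}$. This gives

$$\sin2\phi\,|\psi_k|^2\le\rho_2\,(2/W+|\psi_k|),\qquad\text{so}\qquad \rho_2\ge\frac{\tau_*^2\sin2\phi}{3W}.$$

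If $\phi=\pi/2$, compare $F_{xx}F_{kl}=F_{kx}F_{xl}$ with the conjugate of $F_{xx}F_{lk}=F_{lx}F_{xk}$. The right sides differ by at most $2\rho_2$, so $|F_{xx}-\bar F_{xx}||F_{kl}|\le3\rho_2$. Since $|\operatorname{Re}F_{xx}|\le\rho_2/W$, the first factor is at least $1/2$. The second is at least $|F_{kx}F_{xl}|\ge(\tau_*/W)^2-\rho_2$. Thus $7\rho_2\ge(\tau_*/W)^2$. This proves (A5) in both cases.

*Step 2: $\psi$ is rarely confined to two sites.* We use a net argument of the kind familiar from no-gaps delocalization [12]. Fix $I\subset S$ with $|I|\le5$, and let $\tau\le W^{-\epsilon}$. Let $\mathcal E_\tau$ be the event that some $\psi\in\mathbb C^S$ with $\|\psi\|_\infty=1$ has all but two entries bounded by $\tau/W$ and satisfies

$$\|B\psi\|\le W\tau^{-1/4},\qquad (M\psi)_i=0\quad(i\notin I).$$

This event does not depend on the $v_k$ and $j_{kl}$ with $k,l\in I$. We show that $\mathbb P(\mathcal E_\tau)\le C\tau^6$ if $h=\lfloor K/2\rfloor\ge26+4/\epsilon$.

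Let $\psi^0$ keep only the two largest entries of $\psi$. Let $\Pi$ be the spectral projection of $B^*B$ onto $[W^2/\tau,\infty)$.

Suppose first that $\operatorname{rank}\Pi\ge h$. On $\mathcal E_\tau$ we have $\|\Pi\psi^0\|\le C\tau^{1/4}$. The possible $\psi^0$ have a $\tau^{1/4}$-net of $C/\tau$ points. Under $\mathbb P_0$, the range of $\Pi$ is uniformly distributed given its dimension. Each net point thus satisfies the inequality with probability at most $C\tau^{h/2}$. By (A2), this case contributes at most $C\tau^{h/4-1/2}$.

Suppose next that $\operatorname{rank}\Pi<h$, and fix $B$ and the two sites carrying $\psi^0$. Let $P$ project onto the vectors that vanish on these sites and on $I$ and are orthogonal to the range of $B\Pi$. Then $\operatorname{rank}P\ge h-7$ and $PM\psi=0$. Outside the event $\|J_S\|>\tau^{-1/2}$, which has probability at most $Ce^{-c/\tau}$, we have $\|PM\|\le CW\tau^{-1/2}$. Therefore

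$$\|P(\omega J_S+B)\psi^0\|=\|PM\psi^0\|\le C\tau^{1/2}.$$

The same holds for the nearest point of a $(\tau/W)$-net of size $C(W/\tau)^4$. For fixed $\psi^0$, the entries of $J_S\psi^0$ away from the two sites are independent circular Gaussians of variance at least $c$. This case contributes at most $C(W/\tau)^4\tau^{h-7}\le C\tau^{h-11-4/\epsilon}$.

*Step 3: proof of (A4).* By (A5) and the Cauchy–Binet formula, some pair of real coordinates has Jacobian at least $c\tau_*^2W^{1-\gamma}$. We sum over the finitely many pairs. For each, let $I$ consist of $x$ and the sites involved in the pair, and integrate over the pair first. Its density is bounded.

By the area formula, the region $\tau_*>W^{-\epsilon}$ contributes at most $CW^{\gamma-1+2\epsilon}t^2\,\mathbb EY$.

Now consider $\tau/2<\tau_*\le\tau$, where $\tau=2^{-i}W^{-\epsilon}$ and $i\ge0$. By (A3), $\|B\psi\|\le C(W+\|J_S\|)$. For large $W$, either $\mathcal E_\tau$ occurs or $\|J_S\|>\tau^{-1/4}$. Since $\mathcal E_\tau$ does not depend on the pair, the first alternative contributes at most

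$$C\tau^{-2}W^{\gamma-1}t^2\,\mathbb E[Y;\mathcal E_\tau]\le C\tau\,W^{\gamma-1}t^2(\mathbb EY^2)^{1/2}.$$

In the second alternative, the density of $J_S$ is at most $Ce^{-c/\sqrt\tau}$ times the Gaussian density with doubled variances. The area formula then gives the same bound. These bounds are summable in $i$, and $\tau_*=0$ contributes nothing by Step 2.

*Step 4: the moment.* On $\{\rho_2<1/2\}$, use (A6) and average over $V_x$, on which $1/G_{xx}$ depends additively. Together with (A4), this gives

$$\mathbb P\big(\|G_{SS}\|\ge1/t,\ \rho_2<1/2\big)\le C\min\big(t/W,\ W^{\gamma-1+2\epsilon}t^2\big).$$

The contribution to the $p$th moment is at most $CW^{(p-1)(\gamma+2\epsilon)-1}$.

On $\{\rho_2\ge1/2\}$, the area formula bounds the same probability by $Ct^2$. We also claim that

$$\mathbb P(\|G_{SS}\|\ge W^{-1/2})\le CW^{-1/12}. \tag{A7}$$

These two bounds give a contribution of at most $CW^{-(2-p)/24}$, which proves the lemma.

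For (A7) it suffices to bound each $2\times2$ principal block. Apply (A1) and (A2) with $S$ replaced by $\{x,y\}$. Apart from the negligible event $|j_{xy}|>W^{1/2}$, we must bound the probability that $s_{\min}(v+B/W)\le a$, where $a=CW^{-1/2}$.

Under $\mathbb P_0$ we may replace $v$ by $X=U^*vU$, with $U$ Haar distributed. The density of $X$ on Hermitian matrices of norm at most one is $C(v_x-v_y)^{-2}$. The set of such $X$ with $s_{\min}(X+B/W)\le a$ has volume at most $Ca$. Indeed, by (A3) for this matrix, one of the four partial derivatives of $f$ has modulus at least one. Discarding $|v_x-v_y|<a^{1/3}$, we get $\mathbb P_0\le Ca^{1/3}$. Now (A2) gives (A7). ∎

## Appendix B: Width of the strip

Fix $0<\eta\le1$ and write $X=H_\Lambda-z$. We use the standard Hermitization, as in Ref. [7]:

$$\mathcal G=\begin{pmatrix}-i\eta&X\\X^*&-i\eta\end{pmatrix}^{-1}.$$

Its lower left block is $g=(X^*X+\eta^2)^{-1}X^*$. We view $\mathcal G$ as a matrix with $2\times2$ entries $\mathcal G_{yx}$. Norms are Hilbert–Schmidt norms unless marked otherwise. A prime means that the site $x$ is removed, and $j=(j_{yx})_{y\ne x}$. The Schur formula gives

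$$\mathcal G_{xx}=\frac1{a_1a_2+|D_x|^2}\begin{pmatrix}ia_2&D_x\\\bar D_x&ia_1\end{pmatrix},\qquad D_x=V_x-z-\Sigma_x,\qquad \Sigma_x=\omega^2j^*g'j .$$

Here $a_1,a_2\ge\eta$ and $a_1+a_2=\eta A_x$, where $A_x=2+\|\mathcal G'j\|^2$. The quantities $a_1,a_2,\Sigma_x$ do not depend on $V_x$. For $y\ne x$ we have $\mathcal G_{yx}=-(\mathcal G'j)_y\Omega\,\mathcal G_{xx}$, with $\Omega$ unitary.

Put $m_x^2=\sum_y\|\mathcal G_{yx}\|^2$ and $\hat m_x=(\eta^2+|D_x|^2)^{-1/2}$. The Ward identity gives

$$m_x^2=\frac{A_x}{a_1a_2+|D_x|^2}\le A_x\hat m_x^2,\qquad \|\mathcal G_{xx}\|_{\rm op}\le\hat m_x+\eta m_x^2 . \tag{B1}$$

Define

$$\mu_p=\eta^{1-p}/W,\qquad r_0=\eta^{-1/\alpha},\qquad \nu=\eta r_0/W,$$

so that $\mu_pr_0^{1-\alpha p}=\nu$ for every $p$. Since $a_1a_2\ge\eta^2A_x/2$, integration over $V_x$ yields

$$\mathbb E_{V_x}\hat m_x^p\le C\mu_p,\qquad \mathbb E_{V_x}m_x^p\le C\mu_pA_x^{1/2}\qquad(p>1). \tag{B2}$$

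**Lemma 2.** *Fix $q\in(1,1/\alpha)$ with $3\alpha q\ne2$. If $\nu$ is small enough, then for all $\Lambda,x,z$ and each fixed $p>1$,*

$$\mathbb E\|\mathcal G'j\|^q\le C\nu^{1/2},\qquad \mathbb Em_x^p\le C\mu_p,\qquad \mathbb E|\Sigma_x|^q\le C\mu_q\le C\nu . \tag{B3}$$

*If also $\phi=\pi/2$ and $|\operatorname{Im}z|\le L\eta$ with $L\ge1$, then*

$$\mathbb P\big(|\operatorname{Im}\Sigma_x|\ge\eta/2\big)\le CL\,\Delta^{1/4},\qquad \Delta=\nu+W^{-2}\eta^{2-3q}. \tag{B4}$$

*Proof. Step 1: the bounds (B3).* Call $y$ *near* if $|y-x|\le r_0$, and *far* otherwise. Assume inductively that $\mathbb E\|\mathcal G'j\|^q\le1$ in all smaller domains. By (B2), the second bound in (B3) then holds in those domains. Jensen's inequality and subadditivity give

$$\mathbb E\|\mathcal G'j\|^q\le\sum_{\rm near}\sigma_{xy}^q\,\mathbb E(m_y')^q+\Big(\sum_{\rm far}\sigma_{xy}^2\,\mathbb E(m_y')^2\Big)^{q/2}\le C\nu+C\nu^{q/2}.$$

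For small $\nu$ this closes the induction.

Next write $j^*g'j=\sum_y|j_y|^2g'_{yy}+\mathcal O$. By Minkowski's inequality, the sum has $q$th moment at most $C\mu_q$. In the variance of $\mathcal O$, assign each pair to its site closer to $x$. With $r=|y-x|$, this gives

$$\mathbb E_j|\mathcal O|^2\le\sum_y\sigma(r)^4\zeta_y^2,\qquad \zeta_y^2=\sum_{w\ne y}h(w)^2\|\mathcal G'_{wy}\|^2, \tag{B5}$$

where $h(w)=\sigma_{xw}/\sigma(r)$ for $|w-x|\ge r$ and $h(w)=0$ otherwise. Since $\zeta_y\le m'_y$, we get $\mathbb E|\mathcal O|^q\le C\mu_q$. This proves (B3).

*Step 2: triangles.* We may assume $\Delta\le1$. Fix $a$ with $1/2<a<q/(q+1)$. We show that

$$\mathbb E|\mathcal O/\eta|^a\le C\Delta^{1/4}. \tag{B6}$$

The far terms in (B5) have total expectation at most $C\eta^2\nu$, which suffices for them.

For a near site $y$, let $\mathcal G''$ have both $x$ and $y$ removed. Split the column $(j_{wy})_w$ as $k_1+k_2$, where $k_1$ contains the sites with $|w-y|\le r$. Put

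$$\Xi_y=\|\mathcal G''k_1\|+\|h\mathcal G''k_2\|,\qquad \Upsilon_y=2+\|\mathcal G''k_2\| .$$

Neither depends on $V_y$. The entries of $k_2$ have standard deviations $\sigma(r)\tilde h(w)$, where $\sum_w(h^{2q}+\tilde h^{2q})\le Cr$. The rows and columns of $\mathcal G''$ have equal norms, since it is a normal matrix. Using $h(w')^2\tilde h(w)^2\le h(w')^4+\tilde h(w)^4$, we find

$$\mathbb E_{k_2}\|h\mathcal G''k_2\|^2\le\sigma(r)^2\sum_w\big(h(w)^4+\tilde h(w)^4\big)(m''_w)^2 .$$

Applying Jensen's inequality, subadditivity and (B3) as in Step 1, we obtain

$$\mathbb E\,\Xi_y^q\le C\mu_qr^{1-\alpha q},\qquad \mathbb E\Upsilon_y^2\le C(1+\mu_2r^{1-2\alpha}). \tag{B7}$$

By (B1), there are two deterministic bounds,

$$\zeta_y\le m'_y\le(\Xi_y+\Upsilon_y)\hat m'_y,\qquad \zeta_y\le\Xi_y\big(\hat m'_y+\eta(m'_y)^2\big).$$

Use the first if $\Xi_y\ge\Upsilon_y$ and the second otherwise. In both cases,

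$$\zeta_y\le(2+4\Theta)\,\Xi_y\hat m'_y,\qquad \Theta=\max_{\rm near}\ \eta\Upsilon_y^2\hat m'_y .$$

Averaging over $V_y$ and using (B7) gives

$$\mathbb P(\Theta>t)\le\frac{\eta}{Wt}\sum_{\rm near}\mathbb E\Upsilon_y^2\le\frac{C\nu}t .$$

So $\Theta$ has bounded moments of every order below one. The near terms in (B5) sum to at most $(2+4\Theta)^2U^2$, where $U^q=\sum_{\rm near}(\sigma(r)^2\Xi_y\hat m'_y)^q$. By (B2) and (B7),

$$\mathbb E(U/\eta)^q\le C\mu_q^2\eta^{-q}\sum_{r\le r_0}r^{1-3\alpha q}\le C\big(\nu^2+W^{-2}\eta^{2-3q}\big).$$

The exponent $2/3$ enters through this sum. Hölder's inequality now proves (B6), because $aq/(q-a)<1$.

*Step 3: the diagonal terms.* Since $\omega^2=-1$,

$$|\operatorname{Im}\Sigma_x|\le\sum_y|j_y|^2|\operatorname{Im}g'_{yy}|+|\mathcal O|,\qquad |\operatorname{Im}g'_{yy}|\le|\operatorname{Im}(z+\Sigma'_y)|\,(\hat m'_y)^2 .$$

For far sites use $\mathbb E_{V_y}|\operatorname{Im}g'_{yy}|\le\pi/(2W)$. Their total expectation is at most $C\eta\nu$. For near sites take $a$th powers and use (B2) with $p=2a\in(1,1/\alpha)$. This gives

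$$\mathbb E|\operatorname{Im}\Sigma_x/\eta|^a\le C\Delta^{1/4}+C\nu\Big(L+\max_y\mathbb E|\operatorname{Im}\Sigma'_y/\eta|^a\Big).$$

If $C\nu\le1/2$, induction on $|\Lambda|$ and Markov's inequality yield (B4). ∎

## Appendix C: Proof of Theorem 1

*Decay of the Green function.* We may assume $N>2K$. Partition the chain, or the chain with one site removed, into consecutive cells. Let $\langle S-S'\rangle$ be one plus the distance between the labels of two cells. Let $\Lambda$ be any union of cells.

For $S'\ne S$, put $Z=\|(G^{\Lambda\setminus S}T^*)_{S'}\|$. By (A1), $\|G_{S'S}\|\le Z\|G_{SS}\|$. Conditionally on $H_{\Lambda\setminus S}$, the variable $Z$ is the norm of a centered Gaussian matrix of bounded size. Since $s<2$, for each fixed $k\ge1$,

$$(\mathbb E_TZ^k)^{s/k}\le C\sum_{S''\ne S}\langle S-S''\rangle^{-\alpha s}\|G^{\Lambda\setminus S}_{S'S''}\|^s. \tag{C1}$$

Apply Hölder's inequality and Lemma 1 with some $p\in(s,1+1/\gamma)$. After decreasing $\kappa$, still independently of $\epsilon$, we get

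$$\mathbb E\|G^\Lambda_{S'S}\|^s\le CW^{-\kappa}\sum_{S''\ne S}\langle S-S''\rangle^{-\alpha s}\,\mathbb E\|G^{\Lambda\setminus S}_{S'S''}\|^s,\qquad \mathbb E\|G^\Lambda_{SS}\|^s\le CW^{-\kappa}.$$

As $\alpha s>1$, the convolution of $\langle\cdot\rangle^{-\alpha s}$ with itself is at most $C\langle\cdot\rangle^{-\alpha s}$. For large $W$, induction on the number of cells gives

$$\mathbb E\|G^\Lambda_{S'S}\|^s\le CW^{-\kappa}\langle S-S'\rangle^{-\alpha s}. \tag{C2}$$

*Passage to eigenvectors.* Write $G=\sum_nP_n/(\lambda_n-z)$, with $P_n=\psi_n\tilde\psi_n^{\,T}$ and $\tilde\psi_n^{\,T}\psi_n=1$. Omitting the index $n$, set $p_S=\|\psi_S\|\|\tilde\psi_S\|$ and $\mathsf p=\sum_Sp_S\ge1$. Define

$$Q_n=\sum_{S,S'}\langle S-S'\rangle^\beta\,p_S^2\Big(\frac{\|\psi_{S'}\|}{\|\psi_S\|}\Big)^s,$$

omitting terms with $p_S=0$. Let $Q'_n$ be the part with $S'\ne S$.

As $t\to0$, the set where $\|G_{SS}(z)\|\ge1/t$ contains a disc of radius $(1-o(1))tp_S$ around each $\lambda_n$. On that disc, $Z\ge\|\psi_{S'}\|/\|\psi_S\|-o(1)$. Apply (A4) with $Y=Z^s$, or with $Y=1$ if $S'=S$. Integrate over a bounded open set $\mathcal R\subset\mathbb C$ and divide by $t^2$. Fatou's lemma, (C1), (C2) and $\beta<\alpha s-1$ give

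$$\mathbb E\sum_{\lambda_n\in\mathcal R}\big(Q_n+W^\kappa Q'_n\big)\le CN|\mathcal R|\,W^{\gamma-1+2\epsilon}. \tag{C3}$$

Symmetrizing in $S,S'$ and using the arithmetic–geometric mean inequality, we also have

$$Q_n\ge\sum_{S,S'}\langle S-S'\rangle^\beta p_Sp_{S'},\qquad Q'_n\ge\sum_{S\ne S'}p_Sp_{S'} . \tag{C4}$$

*Part (a).* Let $\ell=(2Q_n)^{1/\beta}$. By (C4), pairs with $\langle S-S'\rangle>\ell$ contribute at most $1/2$ to $\mathsf p^2$. The other pairs contribute at most $2\ell\,\mathsf p\max_Sp_S$. Hence $\max_Sp_S\ge1/(4\ell)$. Keeping only the maximizing $S$ in $Q_n$, we obtain $\xi_n\le CQ_n^{1+2/\beta}$.

Since $\mathbb E\sum_n|\lambda_n|^2\le\mathbb E\operatorname{Tr}H^*H\le CW^2N$, the expected fraction of eigenvalues outside a large disc is arbitrarily small. Inside the disc, (C3) and Markov's inequality prove (a).

*Part (b).* Here $o(1)$ refers to $W\to\infty$, uniformly in $N>2K$, and counts are understood in expectation. Choose $\epsilon<\kappa/4$ and put $\eta=W^{\epsilon-\gamma}$. Then $\nu\to0$, because $\alpha>\alpha_*$. We first show that all but $o(N)$ eigenvalues lie in

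$$\mathcal R=\{|\operatorname{Re}z|<2W,\ |\operatorname{Im}z|<2\eta\}.$$

We have $G_{xx}=(V_x-z-\Sigma_x^0)^{-1}$, with $\Sigma_x^0=\omega^2j^*G'j$. The identity $G-g=\eta^2(X^*X+\eta^2)^{-1}G$ gives

$$|\Sigma_x^0-\Sigma_x|\le\eta\,\|\mathcal G'j\|\,\|G'j\| .$$

Both norms tend to zero in probability, by (B3) and (C2). Take $q$ close to one. Then $\mu_q\eta^{-q}\to0$ if $\gamma=1$, and $\Delta\to0$ if $\gamma=2$. Lemma 2 shows that, uniformly in $z\in\mathcal R$, with probability $1-o(1)$,

$$|\operatorname{Im}\Sigma^0_x|<\eta,\qquad |\Sigma^0_x|\le1 .$$

Write $z=E+iE'$. Direct integration shows that $W\operatorname{Im}\mathbb E_{V_x}G_{xx}$ is always bounded by $\pi/2$ in modulus. For $\eta\le|E'|\le2\eta$ and fixed $E/W\ne\pm1$, it tends in probability to $\frac\pi2\operatorname{sgn}(E')\,1_{|E|<W}$.

Let $\chi(z)=\chi_0(E/W)\chi_0(E'/\eta)$, where $0\le\chi_0\le1$ is smooth, equals one on $[-1,1]$, and is supported in $(-2,2)$. By the Cauchy–Pompeiu formula,

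$$\mathbb E\sum_n\chi(\lambda_n)=\frac1{2\pi}\sum_x\int\big(\partial_E\chi\operatorname{Re}\mathbb EG_{xx}-\partial_{E'}\chi\operatorname{Im}\mathbb EG_{xx}\big)\,d^2z .$$

The first term is $O(N\eta)$ by (C2). The second is $N(1+o(1))$ by bounded convergence. This proves the claim about $\mathcal R$.

By (C3), $\mathbb E\sum_{\lambda_n\in\mathcal R}Q'_n\le CNW^{3\epsilon-\kappa}$. The same holds for $H^T$. Call $n$ *good* if $Q'_n\le W^{-\kappa/8}$ for both matrices. All but $o(N)$ indices are good.

For a good index, (C4) gives a cell $S$ with $p_S\ge\mathsf p-Q'_n/\mathsf p\ge1/2$. Assign $n$ to this cell. Since $s<2$,

$$\big(p_S\|\psi_{S^c}\|/\|\psi_S\|\big)^s\le2Q'_n=o(1),$$

and the same is true for $\tilde\psi$. Thus both normalized eigenvectors concentrate on $S$, and $\|P_n-1_SP_n1_S\|=o(1)$.

At most $|S|$ good indices are assigned to $S$. Otherwise, a sum of $|S|+1$ of the $P_n$ would be an idempotent of rank $|S|+1$ within $o(1)$ of a matrix of rank at most $|S|$. This is impossible, since the nonzero singular values of an idempotent are at least one. Hence all but $o(N)$ cells receive exactly $|S|$ good indices.

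In all but $o(N)$ cells, the $V_x$ are $W^{1/2}$-separated and $\|1_SJ\|\le W^{1/4}$. In such a cell, the eigenvalue equation forces both eigenvectors of a good index to concentrate on the site whose $V_x$ is closest to $\lambda_n$. By biorthogonality, different indices use different sites. So all but $o(N)$ sites carry an eigenvector with weight $1-o(1)$ on that site. ∎

## Appendix D: Proof of Theorem 2

Fix $q$ as in Lemma 2. If $\phi=\pi/2$, take $3\alpha q<2$, which is possible because $\alpha<2/3$. Then $W^{-2}\eta^{2-3q}\le\nu^2$, so $\Delta\le2\nu$. Constants may now depend on $\theta$ and $\delta$. Call an eigenpair $(\lambda,\psi)$ *peaked* if $|\psi(x)|\ge\theta$.

*From fixed energies to eigenvalues.* If a peaked pair has $|\lambda-z|\le2\eta$, then $\|\mathcal G^{-1}(0,\psi)\|\le3\eta$. Hence $\theta\le3\eta m_x$, and (B1) gives

$$|D_x(z)|\le3\eta A_x^{1/2}/\theta . \tag{D1}$$

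Given all variables except $V_x$, this has probability at most $C\eta A_x^{1/2}/W$. Suppose that $z$ ranges over $CW/\eta$ points and that the events $\mathcal B_z$ do not depend on $V_x$. Hölder's inequality and (B3) give

$$\mathbb P\big(\text{(D1) and }\mathcal B_z\text{ hold for some }z\big)\le C\max_z\mathbb P(\mathcal B_z)^{1-1/q}. \tag{D2}$$

*Peaked eigenvalues lie in a thin strip.* Choose a constant $L\ge1+6/\theta$ such that $\mathbb P(\|j\|>\theta L)\le\delta/4$. Discard that event and the event $|v_x|>1-\delta/4$. The eigenvalue equation at $x$ then gives $|\lambda-V_x|\le L$ for every peaked pair. For large $W$, it follows that $|\operatorname{Re}\lambda|\le W-4$.

Let $u$ be a small constant, and define $\eta_0=(uW)^{-\alpha/(1-\alpha)}$, so that $\nu(\eta_0)=u$. We claim that, up to an additional probability $Cu^c$, all peaked pairs satisfy $|\operatorname{Im}\lambda|\le L\eta_0$.

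For $\phi=0$ the spectrum is real. For $\phi=\pi/2$ and each $\eta=2^k\eta_0\le1$, take an $\eta$-net of the region $|\operatorname{Re}z|\le W$, $L\eta\le|\operatorname{Im}z|\le2L\eta$. There, (D1) implies $A_x>3$ or $|\operatorname{Im}\Sigma_x|>\eta$. By Lemma 2, this event has probability at most $C\nu(\eta)^{1/4}$. Since $\nu(2^k\eta_0)$ decreases geometrically, summing (D2) over $k$ proves the claim.

From now on $\eta=L\eta_0$, and $z$ lies in an $\eta$-net of the real interval $[-W+4,W-4]$. Then $\nu\le u$ is independent of $W$, and $W/\eta$ is a constant multiple of $R_c$.

*Resonant partners exist.* Let $R=W/(u\eta)$ and assume $N\ge2R$. Put

$$\mathcal N=\sum_{0<|y-x|\le R}\mathcal N_y,\qquad \mathcal N_y=\eta^2\|\mathcal G'(e_y,0)\|^2=\eta\operatorname{Im}(\mathcal G'_{yy})_{11}.$$

We bound the lower tail of $\mathcal N$ by combining a rank bound with single-site averaging, as Ref. [13] does for upper tails. Changing one $V_y$ changes $\mathcal G'$ by a matrix of rank at most two and operator norm at most $2/\eta$. It therefore changes $\mathcal N$ by at most $4$.

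Call $y$ *regular* if $A'_y\le3$, $|\Sigma'_y|\le1$ and $|\operatorname{Im}\Sigma'_y|\le\eta$. This condition does not involve $V_y$. By Lemma 2 it fails with probability at most $Cu^{1/4}$; for $\phi=0$, the self-energy is real. Given that $y$ is regular, $|\operatorname{Re}D'_y|\le\eta$ has conditional probability $\eta/W$ and implies $\mathcal N_y\ge1/5$. Consequently,

$$\mathbb E[\mathcal N_y;\ \mathcal N\le5]\ge\frac\eta{5W}\,\mathbb P(y\text{ regular},\ \mathcal N\le1).$$

The left sides sum to at most $5$. At least half of the sites in the sum are regular, except with probability $Cu^{1/4}$. Hence

$$\mathbb P(\mathcal N\le1)\le\frac{CW}{\eta R}+Cu^{1/4}\le Cu^{1/4}. \tag{D3}$$

*The partners take finite weight.* Since $R^{-\alpha}/\eta=(u\nu)^\alpha$, there is $c_1\in(0,1)$, independent of $W$, with $c_1^2\le u\sigma(R)^2/(2\eta^2)$. Let $r=c_2W/\eta$, and put

$$O=\{y:|y-x|\ge r\},\qquad \mathcal N_0=\eta^2\sum_{0<|y-x|<r}(m'_y)^2 .$$

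By (B3), $\mathbb E\mathcal N_0\le Cc_2$. Choose $c_2$ so small that $3\sqrt{\mathcal N_0}\le\theta c_1/2$ except with probability $u$.

The vector $1_O\mathcal G'(j,0)$ is Gaussian in $j$, and

$$\mathbb E_j\|1_O\mathcal G'(j,0)\|^2\ge\sigma(R)^2\eta^{-2}(\mathcal N-\mathcal N_0).$$

The squared norm $Z$ of a circular Gaussian vector satisfies $\mathbb Ee^{-Z/(u\mathbb EZ)}\le u$, and therefore $\mathbb P(Z\le u\mathbb EZ)\le eu$. Together with (D3), this shows that

$$\|1_O\mathcal G'(j,0)\|\ge c_1,\qquad 3\sqrt{\mathcal N_0}\le\theta c_1/2 \tag{D4}$$

hold outside an event $\mathcal B_z$ of probability at most $Cu^{1/4}$. This event does not depend on $V_x$, and $C$ does not depend on $u$. Apply (D2) and fix $u$ small enough. With total probability at least $1-\delta$, every peaked eigenvalue is then within $2\eta$ of a net point where (D4) holds.

Let $\psi'$ be the peaked eigenvector with the site $x$ removed. The eigenvalue equation is equivalent, on the remaining sites, to

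$$\omega\psi(x)\,\mathcal G'(j,0)=-(0,\psi')+\mathcal G'\big((\lambda-z)\psi',\,-i\eta\psi'\big).$$

Project onto $O$, and split the last $\psi'$ into its parts in and outside $O$. Using $\|\mathcal G'\|_{\rm op}\le1/\eta$ and (D4), we obtain

$$\theta c_1\le4\|\psi_O\|+3\sqrt{\mathcal N_0}.$$

Thus $\|\psi_O\|\ge\theta c_1/8$. Both $r$ and $R$ are constant multiples of $R_c$, which proves the theorem. ∎
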